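\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Influence Maximization in Unknown Symmetric Diffusion Networks\\ from Sublinearly Many Traced Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing influential sources in a continuous time diffusion network requires transmission rates, which in practice are fitted to past cascades. We determine how many cascades this takes in the worst case, up to logarithmic factors. Our setting is a connected $n$-node network with symmetric exponential delays, observed through complete cascades that record infection times and who infected whom. For fixed accuracy, the answer is $n^{1/3}$ if each cascade starts at a uniformly random node, and $n^{1/2}$ if all of them start at the same node. Polylogarithmically many suffice if they start from random sets of all scales of size.

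With this many cascades, greedy selection on the maximum likelihood network, using a smoothed deadline, finds $k$ sources whose influence at time $(1+\varepsilon)T$ is at least $1-1/e-\varepsilon$ times the optimum at time $T$. The number of cascades does not depend on $k$, $T$, the degrees or the rates. The fitted network also approximates the arrival time distribution between every two nodes. The lower bounds hold for every constant approximation ratio and every constant-factor extension of the deadline, and they become polynomially larger without symmetry or without tracing.
\end{abstract}

\section{Introduction}

Advertisers, publishers and health agencies often need to know where a contagion should start in order to reach many people before a deadline. \citet{GS12} formulated this problem for networks whose edges transmit after exponential delays with different rates, and showed that greedy selection achieves a $1-1/e$ fraction of the optimum. The rates are rarely known. On real data they therefore took two steps: they fitted a network to recorded cascades, and then optimized on the fit.

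How much data does such a procedure need? A natural guess is at least $n$ cascades on $n$ nodes. With fewer, most candidates are never seen starting a cascade, and most edges of a dense network are never seen transmitting. An optimizer choosing among $\binom nk$ sets also has many opportunities to exploit errors in the fit.

We show that this guess is wrong when the rates are symmetric and the cascades are \emph{traced}, meaning that we see when and by whom every node was infected. Table~\ref{tab} summarizes the results. In particular, about $\sqrt n$ cascades from any one node determine, approximately, how long a contagion takes to travel between any two nodes. The reason is that the front of a cascade always fluctuates. Two distant nodes are therefore often infected at noticeably different times, and in the meantime the link between them is being tested.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
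Sources of the cascades & Traced: sufficient & Traced: necessary & Times only: necessary\\ \hline
One fixed node & $\tilde O(n^{1/2})$ & $\Omega(n^{1/2})$ & $\Omega(n/\log n)$\\
Uniformly random nodes & $\tilde O(n^{1/3})$ & $\Omega(n^{1/3})$ & $\Omega(\sqrt{n/\log n})$\\
Multiscale random sets & $O(\log^8 n)$ & -- & --
\end{tabular}
\caption{Number of complete cascades needed on connected symmetric networks to achieve, by time $(1+\varepsilon)T$, a $1-1/e-\varepsilon$ fraction of the optimum at time $T$, for fixed $\varepsilon$. With asymmetric rates and uniform sources, $\Omega(n)$ traced cascades are necessary.}
\label{tab}
\end{table}

\xhdr{Related work} \citet{KKT03} introduced the submodular approach to influence maximization. The continuous time model with heterogeneous rates is due to \citet{GBS11}, and \citet{Du13} made its influence function fast to estimate when the rates are known.

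Recovering the edges from infection times was studied by \citet{ACKP13} and \citet{Dan14}. The former showed that it can require $\Omega(n^2/\log^2 n)$ cascades, and asked what can be learned from far fewer. \citet{NPS15} and \citet{He16} learn influence functions that are accurate on average over the training distribution of source sets. \citet{CSZZ21} obtain optimization guarantees in discrete time from polynomially many cascades whose sources follow a product distribution. The work closest to ours is that of \citet{EEMR19}, on the independent cascade model with only the final infected sets observed. They achieve $(1-1/e)\OPT-\varepsilon n$ from $\tilde O_\varepsilon(k^2)$ single-source cascades, and prove that $o(n)$ of them cannot give a constant ratio. Our observations are richer than those in all of these works. We know of no earlier multiplicative guarantee on arbitrary topologies from $o(n)$ single-source cascades.

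Several of our tools have precedents. Lower bounds on fluctuations of passage times were derived from memorylessness by \citet{PP94}, and from a change of measure by \citet{Cha19}. Our multiscale design is the random subset construction of \citet{Bou85}. \citet{AL18} study networks observed through Poisson counts on their edges, and \citet{MSM22} study empirically how sampling and reweighting edges affects epidemics. Small auxiliary source sets have been used to reduce the dependence of running time on $k$ \citep{Guo20,Zha26}; see also \citet{Sed26}. Our auxiliary sets appear only in the analysis.

We make three contributions. The first is an inequality, valid on every connected symmetric network, that bounds from below how long a cascade tests each pair of nodes. The second is a proof that greedy selection does not overfit the maximum likelihood network, whatever the number of sources. The third is a family of networks showing that the resulting exponents are optimal.

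\section{Problem formulation}

This section specifies the diffusion model, the data and the objective. Logarithms are natural unless a base is shown.

\xhdr{Symmetric diffusion networks} Let $V$ be a set of $n\ge2$ nodes. Every unordered pair $e=\{u,v\}$ has an unknown rate $\alpha_e\ge0$, and the pairs of positive rate form a connected graph. The delays $X_e$ are independent and exponential with rates $\alpha_e$, with $X_e=\infty$ if $\alpha_e=0$. Let $d$ be the shortest path metric for these delays. We write $d(e)=d(u,v)$ and $m_e=\E\,d(e)$. For another vector of rates $W$, the corresponding random metric is $d_W$.

A cascade with source set $S$ infects $v$ at time $t_v=d(S,v)$. The infected set is a Markov chain, in which each pair with exactly one infected endpoint transmits at rate $\alpha_e$ \citep{Kul86}. This is the model of \citet{GS12} with $\alpha_{u,v}=\alpha_{v,u}$.

\xhdr{Observed cascades} A \emph{traced cascade} lists $t_v$ for every node and the infecting neighbor of every node outside $S$. We observe $N$ independent traced cascades under one of three designs, each with its own parameter $\kappa$:
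\begin{itemize}
\item \emph{Fixed}, $\kappa=n^{1/2}$. Each cascade starts at a single node prescribed in advance, possibly always the same one.
\item \emph{Uniform}, $\kappa=n^{1/3}$. Each cascade starts at a uniformly random node.
\item \emph{Multiscale}, $\kappa=\log(2n)$. For each cascade, $j$ is uniform in $\{0,\dots,\lfloor\log_2n\rfloor\}$, and $S$ consists of $2^j$ uniform draws with replacement.
\end{itemize}

\xhdr{Influence maximization from cascades} The influence of a set and the optimal influence are
\[
\sigma(A;T)=\sum_{v\in V}\Pr\big(d(A,v)\le T\big),\qquad \OPT_k(T)=\max_{|A|\le k}\sigma(A;T).
\]
Given $1\le k\le n$, $T>0$, $\varepsilon\in(0,1/2)$ and the cascades, we seek $k$ nodes whose influence at time $(1+\varepsilon)T$ is at least $(1-1/e-\varepsilon)\OPT_k(T)$.

\section{Proposed algorithm}

We first state the algorithm and its guarantee. The proof then shows that every pair is tested for long enough, compares the fit with independent Poisson samples, and follows the influence along a random path from the true network to the fitted one.

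\xhdr{Fitting the network and selecting sources} Let $K_e$ be the number of observed transmissions across $e=\{u,v\}$, in either direction. Let $Z_e$ be the sum of $|t_u-t_v|$ over the cascades, which we call the \emph{exposure} of $e$. The likelihood is proportional to $\prod_e\alpha_e^{K_e}\exp(-\alpha_eZ_e)$, so it is maximized by the classical estimator
\[
\hat\alpha_e=K_e/Z_e\qquad(0/0=0).
\]
To smooth the deadline, put
\[
\nu=n/\varepsilon,\qquad \beta=\frac{2\log\nu}{\log(1+\varepsilon)},\qquad \varphi(t)=\min\{1,(T/t)^\beta\},
\]
with $\varphi(0)=1$ and $\varphi(\infty)=0$. Then
\begin{equation}\label{eq:phi}
\mathbf 1\{t\le T\}\le\varphi(t)\le\mathbf 1\{t\le(1+\varepsilon)T\}+\nu^{-2},
\qquad \varphi(t/x)\le x^\beta\varphi(t)\quad(x\ge1).
\end{equation}
Define $F_W(A)=\sum_{v}\E\,\varphi(d_W(A,v))$. The algorithm estimates $F_{\hat\alpha}$ by averaging over $\mathrm{poly}(n/\varepsilon)$ simulated delay vectors of the fitted network. It takes $k$ greedy steps on this average and returns the resulting set $\hat A$. It runs in polynomial time.

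\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Fix a connected symmetric network, one of the three designs, and $k,T,\varepsilon$. If
\[
N\ge C\,\kappa\,\varepsilon^{-4}\log^7(n/\varepsilon)
\]
traced cascades are observed, then with probability at least $1-1/n$:
\begin{enumerate}
\item[(i)] For all $u\ne v$ and all $t>0$, the distribution functions $P$ of $d(u,v)$ and $\hat P$ of $d_{\hat\alpha}(u,v)$ satisfy
\[
P(t)\le\hat P((1+\varepsilon)t)+\varepsilon,\qquad \hat P(t)\le P((1+\varepsilon)t)+\varepsilon .
\]
\item[(ii)] $\sigma(\hat A;(1+\varepsilon)T)\ge(1-1/e-\varepsilon)\,\OPT_k(T)$.
\end{enumerate}
\end{theorem}

The rest of this section proves the theorem.

\xhdr{Bounding the exposure} We begin with a standard restart property.

\begin{lemma}\label{lem:restart}
For every pair $e$, every $x\ge0$ and every integer $j\ge0$,
\[
\E(d(e)-x)_+\le m_e\Pr(d(e)>x),\quad \Pr(d(e)\le x)\le\frac{x}{m_e},\quad \Pr(d(e)>2jm_e)\le2^{-j},\quad \alpha_em_e\le1 .
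\]
\end{lemma}
\begin{proof}
At time $x$, the cascade from $u$ restarts from a set that contains $u$. Hence $\Pr(d(e)>x+y)\le\Pr(d(e)>x)\Pr(d(e)>y)$. Integrating over $y$ gives the first bound. The second follows from $m_e\le x+\E(d(e)-x)_+$. The third follows by iterating Markov's inequality, and the fourth from $d(e)\le X_e$.
\end{proof}

The exponents $1/2$ and $1/3$ come from the next lemma.

\begin{lemma}\label{lem:exposure}
There is an absolute constant $c_*>0$ such that, under each design, every cascade and every pair $e=\{u,v\}$ satisfy
\[
\E\min\{|t_u-t_v|,\,m_e\}\ge c_*\,m_e/\kappa .
\]
\end{lemma}
\begin{proof}
Fix a single source $s$. By symmetry, $t_u=d(u,s)$ and $t_v=d(v,s)$, so we may explore the network from $u$ and $v$. Let $B_u(a)=\{x:d(u,x)\le a\}$, and write $p_a(U)=\Pr(B_u(a)=U)$ and $p'_b(U')=\Pr(B_v(b)=U')$. We claim that
\begin{equation}\label{eq:balls}
\Psi(a,b):=\Pr\big(d(e)>a+b,\ t_u-a<t_v-b\big)=\sum_{U\cap U'=\emptyset}p_a(U)\,p'_b(U')\,\chi(U,U'),
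\end{equation}
where $\chi\in[0,1]$ does not depend on $a$ or $b$.

Grow a cascade from $u$ for time $a$, reaching $U$. From the delay of each edge leaving $U$, subtract the time for which that edge has been running. The residual delays are independent exponentials with the original rates. Now grow a cascade from $v$ for time $b$ with these delays. It avoids $U$ exactly when $d(e)>a+b$, and in that case it reaches $B_v(b)$. It reaches a given set $U'$ disjoint from $U$ with probability $p'_b(U')$. After a second subtraction, the delays of all edges lying inside neither set are again independent exponentials with the original rates.

The inequality $t_u-a<t_v-b$ holds if $s\in U$ and fails if $s\in U'$. Otherwise, let $D$ be the residual distance from $U$ to $s$ avoiding $U'$, and let $D'$ be that from $U'$ to $s$ avoiding $U$. Then $t_u\le a+D$. A path from $u$ to $s$ has length at least $a+D$ if its last node in $U\cup U'$ lies in $U$, and length more than $a+D'$ if that node lies in $U'$. The symmetric statements hold for $v$. So, almost surely, $t_u-a<t_v-b$ if and only if $D<D'$. The probability of this depends only on $U$, $U'$ and $s$, which proves \eqref{eq:balls}.

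Next take an integer $L\ge1$, and put $a=m_e/40$ and $h=a/(12\sqrt L)$. Let $\Psi_L$ be the part of the sum in \eqref{eq:balls} with $|U|,|U'|\le L$. It is the mean of a $[0,1]$-valued function of two independent cascades, each frozen after $L$ jumps. Passing from the radii $(a-h,a+h)$ to $(a+h,a-h)$ amounts to keeping both jump sequences and multiplying or dividing their holding times by $x=(a+h)/(a-h)\le1+4h/a$. There are at most $2L$ holding times, and they are independent exponentials given the jump sequences. Rescaling one costs relative entropy at most $(x-1)^2/2$. By Pinsker's inequality,
\[
\Psi_L(a+h,a-h)-\Psi_L(a-h,a+h)\le(x-1)\sqrt{L/2}\le1/4 .
\]
Let $\mathcal B$ be the event that $B_u(2a)$ or $B_v(2a)$ has more than $L$ nodes. Then
\[
\Pr\big(d(e)>2a,\ |t_u-t_v|<2h\big)\le\Psi(a+h,a-h)-\Psi(a-h,a+h)\le\tfrac14+\Pr(d(e)>2a,\ \mathcal B).
\]
Lemma~\ref{lem:restart} gives $\Pr(d(e)\le5a)\le1/8$. Therefore, for every source $s$,
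\[
\Pr(|t_u-t_v|<2h)\le\tfrac38+\pi,\qquad\text{where }\pi=\Pr(d(e)>5a,\ \mathcal B).
\]
If $\pi\le1/8$, the expectation in the lemma is at least $h=m_e/(480\sqrt L)$.

For the fixed design take $L=n$, so that $\pi=0$. For the uniform design take $L=\lceil n^{2/3}\rceil$; only the case $\pi>1/8$ remains. On the event defining $\pi$, the source falls in the large ball with conditional probability at least $L/n$. When it does, $|t_u-t_v|\ge d(e)-4a>a$. The expectation is thus at least $aL/(8n)\ge m_e/(320n^{1/3})$.

For the multiscale design we follow Bourgain. Condition on delays with $d(e)>m_e/2$, an event of probability at least $1/2$. For $r\le m_e/4$, the balls $B_u(r)$ and $B_v(r)$ are disjoint. Let $b$ be their total size. Some allowed $j$ has $n/(2b)<2^j\le n/b$, and for this $j$ exactly one draw lands in the two balls with probability at least $1/6$. In that case $\min(t_u,t_v)\le r<\max(t_u,t_v)$. Integrating over $r$ and averaging over $j$ finishes the proof.
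\end{proof}

\xhdr{Comparing the fit with Poisson samples} We use the parameters
\[
\eta=\frac{c_0\varepsilon}{\log\nu},\qquad \delta=\frac{\eta}{8\beta},\qquad \ell_e=C_1m_e\log\nu,\qquad q=\frac{c_1\eta^3}{\beta\log^2\nu}.
\]
The absolute constants are chosen in this order: $c_0$ small, $C_1$ large, $c_1$ small, $C$ large. Let $Z'_e$ be the sum of $\min\{|t_u-t_v|,\ell_e\}$ over the cascades. Put $z_e=\E Z'_e$ and $\tau_e=\exp(\delta/2)z_e$. Lemma~\ref{lem:exposure} gives $z_e\ge c_*Nm_e/\kappa$. Since $q$ has order $\varepsilon^4/\log^6\nu$, the assumption on $N$ yields
\begin{equation}\label{eq:q}
\ell_e/\tau_e\le\ell_e/z_e\le q .
\end{equation}

The counts $K_e$ are dependent, but they can be read off independent processes. Give each pair a Poisson process $\Pi_e$ of rate $\alpha_e$ on its own clock. The clock runs only while exactly one endpoint is infected, and it is not reset between cascades. Let a transmission occur whenever the clock reaches a point of $\Pi_e$. By memorylessness this generates independent cascades with the correct law, and $K_e=\Pi_e(0,Z_e]$. Define two networks with independent rates,
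\[
H^+_e=\Pi_e(0,\tau_e]/\tau_e,\qquad H^-_e=\Pi_e(0,\exp(-\delta)\tau_e]/\tau_e .
\]
For any rates $W$, let $\bar d_W$ be the \emph{capped} metric, obtained by replacing the delay of every pair $e$ by its minimum with $\ell_e$. Caps are used only in the analysis.

\begin{lemma}\label{lem:poisson}
With probability at least $1-\nu^{-2}$, we have $H^-\le\hat\alpha\le\exp(\delta)H^+$, and
\[
\Pr(\bar d_W\ne d_W)\le\eta/n\qquad\text{for }W\in\{\alpha,\hat\alpha\},
\]
where the inner probability is over fresh delays.
\end{lemma}
\begin{proof}
By the Chernoff bound and \eqref{eq:q},
\[
\Pr(|Z'_e-z_e|>\delta z_e/4)\le2\exp(-\delta^2/(48q))\le\nu^{-5}.
\]
Since $|t_u-t_v|\le d(e)$, Markov's inequality and Lemma~\ref{lem:restart} give
\[
\Pr(Z_e-Z'_e>\delta z_e/4)\le\frac{4\kappa}{c_*\delta}\Pr(d(e)>\ell_e)\le\nu^{-5}.
\]
So, except with probability $\nu^{-3}$, every pair has $\exp(-\delta)\tau_e\le Z_e\le\tau_e$. This gives the bounds on $\hat\alpha$.

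Capping changes nothing when $d_W(e)\le\ell_e$ for all $e$. By Lemma~\ref{lem:restart}, the event $\mathcal E$ that $d(e)\le\ell_e/2$ for all $e$ has probability at least $1-\eta\nu^{-4}$. This settles $W=\alpha$.

Let $X'_e$ be the delays in $H^-$, including the randomness of $H^-$ itself. They are independent, and for $y\le\ell_e$,
\[
\Pr(X'_e>y)=\exp\!\big(-\alpha_e\tau_e\exp(-\delta)\,(1-\exp(-y/\tau_e))\big)\le\exp(-\alpha_ey/2).
\]
We can thus couple the delays so that $X'_e\le2X_e$ whenever $X_e\le\ell_e/2$. On $\mathcal E$, every edge of a shortest path for $d$ has $X_e=d(e)\le\ell_e/2$. Hence $d_{H^-}(e)\le2d(e)\le\ell_e$ for all pairs. By Markov's inequality, except with probability $\nu^{-3}$ over $H^-$, the conditional probability that $d_{H^-}(e)>\ell_e$ for some $e$ is at most $\eta/n$. Raising the rates from $H^-$ to $\hat\alpha$ can only lower this probability.
\end{proof}

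\xhdr{Evaluating the influence} Fix a target set $V'\subseteq V$, which will be either one node or all of $V$. Define
\[
f_W(A)=\sum_{z\in V'}\E\,\varphi(\bar d_W(A,z)),\qquad \Delta_W(A)=\max_v\,[f_W(A\cup\{v\})-f_W(A)].
\]
We have $f_W(\emptyset)=0$. Since $\varphi(\bar d_W(A,z))=\max_{a\in A}\varphi(\bar d_W(a,z))$, the function $f_W$ is monotone and submodular. It is also nondecreasing and smooth in $W$. Write $\partial_e$ for the derivative in $W_e$, and $W^{\pm e}$ for $W$ with $W_e$ changed by $\pm1/\tau_e$.

\begin{lemma}\label{lem:edge}
For every $W$ and every set $A$, which we omit from the notation:
\begin{enumerate}
\item[(a)] $f_{xW}\le x^\beta f_W$ for $x\ge1$, and $\sum_eW_e\,\partial_ef_W\le\beta f_W$;
\item[(b)] $(1-q)\,\partial_ef_W/\tau_e\le f_{W^{+e}}-f_W\le\partial_ef_W/\tau_e\le2q\Delta_W$;
\item[(c)] if $W_e\ge1/\tau_e$, then $f_W-f_{W^{-e}}\le2\,\partial_ef_W/\tau_e$.
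\end{enumerate}
\end{lemma}
\begin{proof}
Multiplying all rates by $x$ shrinks each capped delay by a factor of at most $x$. So (a) follows from \eqref{eq:phi} and differentiation at $x=1$.

Raising $W_e$ by $x$ amounts to adding a parallel edge with an exponential delay of rate $x$. Let $\psi(y)$ be the gain in $f$ from a parallel edge of length $y$. It vanishes for $y\ge\ell_e$. It is at most $2\Delta_W$, because making both endpoints sources gains at least as much. The gain from raising the rate is
\[
I(x)=\int_0^{\ell_e}x\exp(-xy)\,\psi(y)\,dy .
\]
Thus $\partial_ef_W=\int_0^{\ell_e}\psi$, and (b) follows from \eqref{eq:q}. The formula also gives $xI'(x)\ge(1-q)I(x)$ at $x=1/\tau_e$. Applying this with base network $W^{-e}$ gives (c).
\end{proof}

We now join $\alpha$ to $H^+$ and $H^-$ by a random path of networks. Give every point of $\Pi_e$ in $(0,\tau_e]$ an independent uniform birth time in $[0,1]$, and set
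\[
W_e(s)=\begin{cases}(1-s)\alpha_e+\#\{\text{points born by time }s\}/\tau_e,&0\le s\le1,\\[2pt]
\Pi_e(0,\exp(1-s)\tau_e]/\tau_e,&1\le s\le1+\delta.\end{cases}
\]
Then $W(0)=\alpha$, $W(1)=H^+$ and $W(1+\delta)=H^-$. This is a Markov process in its own filtration. Up to time $1$, points are born on $e$ at rate $\alpha_e\tau_e$. Afterwards each point dies at rate $1$. Write $f_s$ and $\Delta_s$ for the quantities belonging to $W(s)$.

We allow the source set to grow along the path. Let $B_s$ be a nondecreasing, adapted, right-continuous process of sets, starting from a deterministic set $B_{0-}$. Define $J_s$ and $Y_s$ by
\begin{equation}\label{eq:dec}
f_s(B_s)=f_0(B_{0-})+J_s+Y_s,\qquad J_s=\sum_{r\le s}\big[f_r(B_r)-f_r(B_{r-})\big].
\end{equation}
Here $J_s$ is the gain from added sources, and $Y_s$ is the change caused by the network.

\begin{lemma}\label{lem:track}
Let $M\ge1$ and $\lambda>0$. Let $\zeta\le1+\delta$ be a stopping time such that $f_s(B_s)\le M$ and $\Delta_s(B_s)\le\lambda$ for all $s<\zeta$. Then
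\[
\Pr\Big(\sup_{s\le\zeta}|Y_s|>\eta M\Big)\le2\nu^{-30M/(\eta\lambda)} .
\]
\end{lemma}
\begin{proof}
Stop all processes at $\zeta$. Between births, $Y$ decreases at rate $\Gamma_s=\sum_e\alpha_e\partial_ef_s(B_s)$ for $s<1$. Since $W(s)\ge(1-s)\alpha$, Lemma~\ref{lem:edge}(a) gives $\Gamma_s\le\beta M/(1-s)$. Also $\partial_ef\le n\ell_e$ and $\alpha_em_e\le1$, so $\Gamma_s\le C_1n^3\log\nu$. Integrating the smaller of the two bounds,
\[
\int_0^{\min(\zeta,1)}\Gamma_s\,ds\le\Lambda M,\qquad\text{where }1\le\Lambda=O(\beta\log\nu).
\]
By Lemma~\ref{lem:edge}(b), a birth raises $Y$ by at most $2q\lambda$, and the mean rate of gain from births lies between $(1-q)\Gamma_s$ and $\Gamma_s$. By (b) and (c), a death lowers $Y$ by at most $4q\lambda$. By (c) and (a), the mean rate of loss from deaths is at most $2\sum_eW_e\partial_ef\le2\beta M$.

So $Y$ is a martingale plus a drift of absolute value at most $(q\Lambda+2\beta\delta)M\le\eta M/2$. The martingale has jumps of size at most $b=4q\lambda$, and predictable quadratic variation at most $w=8q\lambda\Lambda M$. Freedman's inequality in continuous time \citep[Lemma~2.1]{vdG95} states that such a martingale reaches absolute value $x$ with probability at most $2\exp(-x^2/(2w+2bx))$. For $x=\eta M/2$ the exponent is at least
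\[
\frac{\eta^2M}{80\,q\lambda\Lambda}\ge\frac{30M\log\nu}{\eta\lambda},
\]
by the choice of $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $V'=\{v\}$, $B_s=\{u\}$, $M=\lambda=1$ and $\zeta=1+\delta$, and use any deadline $t$ in the definition of $\varphi$. Except with probability $2\nu^{-30}$, both $f_{H^+}(\{u\})$ and $f_{H^-}(\{u\})$ are within $\eta$ of $f_\alpha(\{u\})$. On the event of Lemma~\ref{lem:poisson}, Lemma~\ref{lem:edge}(a) then shows that $\E\varphi(d_{\hat\alpha}(u,v))$ and $\E\varphi(d(u,v))$ differ by $O(\eta)$. By \eqref{eq:phi}, both inequalities in (i) hold at this $t$ with additive error $\varepsilon/2$.

The function $P$ is continuous. Choose $x_j$ with $P(x_j)=j\varepsilon/2$ for $1\le j<2/\varepsilon$. Apply the preceding argument to all pairs and to all deadlines $x_j$ and $x_j/(1+\varepsilon)$. The total failure probability is at most $\nu^{-2}$. For general $t$, the first inequality follows by rounding $t$ down to some $x_j$, and the second by rounding $(1+\varepsilon)t$ up to some $x_j$. Rounding changes $P$ by at most $\varepsilon/2$. If no such $x_j$ exists, the inequality is trivial.
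\end{proof}

\xhdr{Maximizing the influence} A direct union bound over all source sets would cost a factor $k$ in $N$, because one node may account for much of the optimum. To avoid this, we add nodes of large marginal gain to an auxiliary set as they appear along the path. Every set containing the auxiliary set is then very stable. Adding the auxiliary set to a much larger greedy set gains little, so it can be removed at the end.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $V'=V$. Put $R_s=\max_{|A|\le k}f_s(A)$, $R=R_0$ and $M=6R$. Note that $R\ge\OPT_k(T)\ge1$. Let $\zeta$ be the first time that $R_s>2R$, or $1+\delta$ if there is none. Only births increase $R_s$, each by a factor of at most $1+2q$. So for $s\le\zeta$ we have $R_s\le3R$, and $f_s(B)\le M$ whenever $|B|\le2k$.

\emph{Step 1: auxiliary sets.} For each power of two $i\le k$, let $\lambda_i=2M/(\eta i)$ and grow a set $Q^i_s$ from the empty set as follows. Whenever $|Q^i_s|<k$ and some node has marginal gain at least $\lambda_i$ over $Q^i_s$ under $f_s$, add the first such node in a fixed order. Let $\zeta_i$ be the smaller of $\zeta$ and the time at which $|Q^i_s|$ reaches $k$.

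For each $A$ with $|A|\le\min(2i,k)$, apply Lemma~\ref{lem:track} to $B_s=A\cup Q^i_s$, with $B_{0-}=A$, $\lambda=\lambda_i$ and stopping time $\zeta_i$. Its hypothesis on $\Delta_s$ holds by submodularity. There are at most $\nu^{2i}$ such sets, and each fails with probability at most $2\nu^{-15i}$. Hence, with probability at least $1-\nu^{-2}$, all these processes, for all $i$, satisfy $|Y_s|\le\eta M$. Assume this from now on.

For $A=\emptyset$ and $s\le\zeta_i$, equation \eqref{eq:dec} gives $\lambda_i|Q^i_s|\le J_s\le M+\eta M$. Therefore
\begin{equation}\label{eq:small}
|Q^i_s|<\eta i .
\end{equation}
In particular $\zeta_i=\zeta$, and $Q^1_s=\emptyset$ up to time $\zeta$.

Let $A\subseteq A'$ with $|A'|\le\min(2i,k)$, and let $r\le s\le\zeta$. By submodularity, the term $J_s$ is no larger for $A'$ than for $A$. It is also nondecreasing in $s$. So \eqref{eq:dec} gives
\begin{align}
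f_0(A')-f_0(A)&\ge f_s(A'\cup Q^i_s)-f_s(A\cup Q^i_s)-2\eta M,\label{eq:inc}\\
f_s(A'\cup Q^i_s)&\ge f_r(A')-2\eta M.\label{eq:mono}
\end{align}

\emph{Step 2: greedy gains transfer to the true network.} Let $g$ be monotone and submodular with $g(\emptyset)=0$. Suppose that for some $r\le s\le\zeta$,
\begin{equation}\label{eq:g}
g\ge f_s-\eta M\ \text{ on all sets},\qquad g\le f_r+\eta M\ \text{ on sets of size at most }k .
\end{equation}
Let $A_1\subset\dots\subset A_k$ be the greedy sets for $g$. Greedy gains are nonincreasing, so every marginal gain over $A_i$ is at most $g(A_i)/i\le M/i$. For a power of two $i$, \eqref{eq:small} then gives $g(A_i\cup Q^i_s)\le g(A_i)+\eta M$. Let $i'=\min(2i,k)$. Combining this with \eqref{eq:inc}, \eqref{eq:mono} and \eqref{eq:g},
\[
f_0(A_{i'})-f_0(A_i)\ge g(A_{i'})-g(A_i)-7\eta M .
\]
The same bound holds for the step from $\emptyset$ to $A_1$, because $Q^1_s=\emptyset$. Summing over the steps,
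\begin{equation}\label{eq:transfer}
f_0(A_k)\ge g(A_k)-7\eta M(2+\log_2k)\ge g(A_k)-\varepsilon R/4 .
\end{equation}

\emph{Step 3: the path is not stopped early.} We use the standard guarantee $g(A_k)\ge(1-e^{-k/|B|})\,g(B)$, valid for every nonempty $B$ \citep{NWF78}. If $\zeta<1+\delta$, then $R_\zeta>2R$. Taking $g=f_\zeta$ and $r=s=\zeta$ in \eqref{eq:transfer} would give $R\ge2(1-1/e)R-R/8>R$. Hence $\zeta=1+\delta$.

\emph{Step 4: conclusion.} Let $g$ be the simulation average used by the algorithm. It is monotone and submodular. By Hoeffding's inequality, $O(n^2(n+\log\nu)/\eta^2)$ simulations put it within $\eta$ of $F_{\hat\alpha}$ on all $2^n$ sets, except with probability $\nu^{-2}$. Lemmas~\ref{lem:poisson} and~\ref{lem:edge}(a) then give
\[
f_{1+\delta}-2\eta\le g\le\exp(\eta/8)f_1+\eta .
\]
Since $M\ge6$ and $R_1\le M/2$, condition \eqref{eq:g} holds with $r=1$ and $s=1+\delta$.

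Let $O$ be a set of size at most $k$ with $f_0(O)=R$, and let $i$ be the largest power of two not exceeding $k$. The set $B=O\cup Q^i_{1+\delta}$ has at most $(1+\eta)k$ nodes. By \eqref{eq:mono} with $r=0$, it satisfies $g(B)\ge R-3\eta M$. Thus
\[
g(\hat A)\ge(1-1/e-\eta)(R-3\eta M)\ge(1-1/e-\varepsilon/4)R .
\]
Now \eqref{eq:transfer} gives $f_0(\hat A)\ge(1-1/e-\varepsilon/2)R$. By Lemma~\ref{lem:poisson} and \eqref{eq:phi},
\[
\sigma(\hat A;(1+\varepsilon)T)\ge f_0(\hat A)-\eta-n\nu^{-2}\ge(1-1/e-\varepsilon)R .
\]
The failure probabilities in parts (i) and (ii) add up to at most $4\nu^{-2}\le1/n$.
\end{proof}

\section{Worst-case evaluation}

We now compare the algorithm with every other use of the data. For $\gamma\ge1$, call an algorithm \emph{$\gamma$-accurate} on a class of networks if, for every network in the class and every $T$, it returns with probability at least $1/2$ a node $a$ with $\sigma(\{a\};\gamma T)\ge\OPT_1(T)/\gamma$.

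\begin{theorem}\label{thm:lower}
Fix $\gamma\ge1$. With implied constants depending on $\gamma$, a $\gamma$-accurate algorithm needs:
\begin{enumerate}
\item[(a)] on connected symmetric networks, $\Omega(n^{1/2})$ traced cascades if they all start at one fixed node, and $\Omega(n^{1/3})$ under the uniform design;
\item[(b)] on the same networks, if only infection times are recorded, $\Omega(n/\log n)$ and $\Omega(\sqrt{n/\log n})$ cascades, respectively;
\item[(c)] on strongly connected directed networks, $\Omega(n)$ traced cascades under either of these two designs.
\end{enumerate}
\end{theorem}

\subsection{Traced cascades}

\xhdr{Setup} Let $D$ be a large constant depending on $\gamma$. Put $r=\gamma D$ and $T=1/r$, so that $\gamma T=1/D$. For a large integer $L$, a \emph{cluster} consists of the following parts:
\begin{itemize}
\item A gate is joined to tips $a_1,\dots,a_D$ by disjoint arms. Each arm is a path of $L$ edges of rate $L$.
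\item Each tip is joined to $L$ leaves of its own at rate $r$.
\item There are $D$ relays, each joined to $L$ followers of its own at rate $r$.
\item Each relay is joined to all $DL$ leaves at rate $r/(DL)$.
\end{itemize}
The network $G_0$ has $M$ clusters, with $ML=\Theta(n)$. A root is joined at rate $n^{-2}$ to every gate and to any leftover nodes. The root serves as the fixed source.

We modify cluster $j$ in two ways. In $G_j$ we add edges of rate $r$ from $a_1$ to the other tips. In $G'_j$ we instead replace the relay--leaf edges, joining each relay only to the leaves of $a_1$, at rate $r/L$.

\xhdr{Only the modified cluster contains a good source} In both modifications, $\sigma(\{a_1\};T)\ge cDL$ for an absolute $c>0$. In $G_j$, each leaf is at most two edges of rate $1/T$ away from $a_1$. In $G'_j$, at least $L/5$ leaves of $a_1$ are infected by time $T/3$ with probability at least $1/2$. Each follower is then reached through its relay in the remaining time with constant probability.

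Now take a source outside cluster $j$ and run it for time $1/D$. Some root edge has delay below $1$ with probability at most $1/n$, which contributes at most $1$ to the influence. Otherwise the cascade stays in the cluster of the source, or at the source if it belongs to no cluster. By Chebyshev's inequality, some arm of that cluster has total delay at most $1/D$ with probability at most $4D/L$, which contributes $O(D^2)$. Each arm is entered only from its ends or from the source, so the arms contain $O(D+L)$ infected nodes on average.

Call a tip with its leaves, or a relay with its followers, a \emph{group}. Outside the two exceptional events, at most one group is reached without using a relay--leaf edge. Each group infects other groups at total rate at most $r$, so on average at most $\exp(r\gamma T)=e^\gamma$ groups are reached. For large $L$, the influence is therefore at most $C'e^\gamma L$, with $C'$ absolute.

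Choose $D>C'\gamma e^\gamma/c$. On $G_j$ or $G'_j$, a $\gamma$-accurate algorithm must then return a node of cluster $j$ with probability at least $1/2$. On $G_0$, some cluster $j$ is returned with probability at most $1/M$. For this $j$, the laws of the data under $G_0$ and under the modified network must have total variation distance
\begin{equation}\label{eq:tv}
\mathrm{TV}\ge1/2-1/M .
\end{equation}

For a cascade that starts outside cluster $j$, let $\theta_i$ be the infection time of its gate plus the total delay of arm $i$. Let $\rho=\max_i\theta_i-\min_i\theta_i$. The arm delays have mean $1$ and variance $1/L$, so $\E\rho^2\le4D/L$. From here on, implied constants may depend on $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Use the same sources in $G_0$ and $G_j$, and the same delays on their common edges. For a source outside cluster $j$, all its tips are infected in $G_0$ between $\min_i\theta_i$ and $\max_i\theta_i$. The two traced cascades are thus identical unless an added edge has delay at most $\rho$. This has probability at most $Dr\,\E\rho=O(L^{-1/2})$.

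With the fixed source, $\mathrm{TV}=O(N/\sqrt L)$. Taking $M=4$ in \eqref{eq:tv} gives $N=\Omega(\sqrt n)$. Under the uniform design, $\mathrm{TV}\le N/M+O(N/\sqrt L)$. Taking $M=\Theta(n^{1/3})$ gives $N=\Omega(n^{1/3})$.
\end{proof}

\subsection{Untraced cascades and directed networks}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Fix a source outside cluster $j$. Let $h'_v(t)$ and $h_v(t)$ be the infection rates of $v$ in $G'_j$ and $G_0$, given the current infected set. The relative entropy of the infection times under $G'_j$ with respect to $G_0$ is
\[
\E\int\sum_{v\text{ uninfected}}\Big(h'_v\log\frac{h'_v}{h_v}-h'_v+h_v\Big)dt\ \le\ \E\int\sum_{v\text{ uninfected}}\frac{(h'_v-h_v)^2}{h_v}\,dt ,
\]
with expectations under $G'_j$ and $0/0=0$. We show that this is $O(\log L/L)$. Only the leaves and relays of cluster $j$ contribute. In $G'_j$, tip $a_i$ is infected exactly at time $\theta_i$.

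\emph{Leaves.} Once the tip of a leaf is infected, both rates of the leaf lie in $[r,r+rD/L]$, and it stays uninfected for a mean time of at most $1/r$. Over all $DL$ leaves this contributes $O(1/L)$. Before the tip is infected, $h'_v=0$ and $h_v\le r/L$, and $h_v=0$ unless some relay is infected. Given the $\theta_i$, a relay is infected before $\max_i\theta_i$ with probability at most $Dr\rho$, and the period in question then lasts at most $\rho$. This contributes $O(\E\rho^2)=O(1/L)$.

\emph{Relays.} Let $x_i(t)$ be the infected fraction of the leaves of $a_i$, and let $\bar x$ be the mean of the $x_i$. An uninfected relay has $h'_v=rx_1$ and $h_v=r\bar x$. Since $(\sqrt{x_1}+\sqrt{x_i})^2\le2D\bar x$ for $i\ne1$,
\[
(x_1-\bar x)^2/\bar x\le2\sum_i(\sqrt{x_1}-\sqrt{x_i})^2 .
\]
Condition on the $\theta_i$. Let $y_i(t)$ be the fraction of the leaves of $a_i$ whose edge to the tip has delay at most $t-\theta_i$. Then $Ly_i$ is binomial with parameters $L$ and $p_i=1-\exp(-r(t-\theta_i)_+)$. Before $\theta_i$ we have $x_i=y_i=p_i=0$. Afterwards,
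\[
\E(\sqrt{y_i}-\sqrt{p_i})^2\le\E(y_i-p_i)^2/p_i=(1-p_i)/L .
\]
For $i\ge2$ we have $x_i=y_i$. A leaf counted in $x_1$ but not in $y_1$ has a relay edge of delay at most $t-\theta_1$, so
\[
\E(\sqrt{x_1}-\sqrt{y_1})^2\le\E(x_1-y_1)\le(1-p_1)Dr(t-\theta_1)/L .
\]
Both bounds have time integral $O(1/L)$. Finally, $p_1$ and $p_i$ are shifts of each other by at most $\rho$. We bound $(\sqrt{p_1}-\sqrt{p_i})^2$ by $2r\rho$ during the first $2\rho$ units of time after $\min(\theta_1,\theta_i)$, and by the mean value theorem afterwards. This gives
\[
\int(\sqrt{p_1}-\sqrt{p_i})^2dt\le4r\rho^2+\rho^2\int_\rho^\infty\frac{r^2e^{-2rt}}{4(1-e^{-rt})}\,dt=O\big(\rho^2\log(2+1/\rho)\big).
\]
Splitting at $\rho=1/L$ shows that the mean of this is $O(\log L/L)$.

By Pinsker's inequality, $\mathrm{TV}=O(\sqrt{N\log L/L})$ with the fixed source. Under the uniform design we add $N/M$. Now apply \eqref{eq:tv} with $M=4$ and with $M=\Theta(\sqrt{n/\log n})$, respectively.
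\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Take $T=1$ and $D>8\gamma$ centers, each with arcs of rate $1$ to $L=\Theta(n)$ leaves of its own. The remaining $\Theta(n)$ nodes are candidates. Add arcs of rate $n^{-3}$ from every node to every center, and arcs of rate $n^{-6}$ from every center to every candidate. In the modified network, candidate $j$ has additional arcs of rate $1$ to all centers. Its influence at time $1$ is at least $DL/4$, while every other node has influence at most $2L$ at time $\gamma$. So the algorithm must return $j$.

From any source other than $j$, all centers are infected before $j$ with probability $1-O(n^{-3})$, and then the added arcs have no effect. Under the uniform design, or with a center as the fixed source, the data laws are therefore within total variation $O(N/n)$. On the unmodified network, some candidate is returned with probability $O(1/n)$. Hence $N=\Omega(n)$.
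\end{proof}

\section{Conclusions}

On connected symmetric networks with exponential delays, fitting rates to complete traced cascades and then selecting sources greedily uses an optimal amount of data in the worst case, up to logarithmic factors and for fixed accuracy. It needs about $n^{1/3}$ cascades from uniform sources, or $n^{1/2}$ from a single source, regardless of how many sources are to be selected. The fitted network has at most $N(n-1)$ edges, so it can miss almost every edge of a dense network and still predict arrival times and support near-optimal choices.

We have not optimized the powers of $\varepsilon$ and $\log n$, and our guarantee extends the deadline by a factor $1+\varepsilon$. We do not know the sample complexity without this extension, or when cascades die out before reaching every node. For cascades without tracing we have proved only lower bounds, and it remains open whether they can be matched.

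\begin{thebibliography}{99}\small

\bibitem[Abrahao et al.(2013)]{ACKP13} B.~Abrahao, F.~Chierichetti, R.~Kleinberg and A.~Panconesi. Trace complexity of network inference. \emph{KDD}, 2013. arXiv:1308.2954.

\bibitem[Aldous and Li(2018)]{AL18} D.~Aldous and X.~Li. A framework for imperfectly observed networks. \emph{Journal of Statistical Physics}, 2018.

\bibitem[Bourgain(1985)]{Bou85} J.~Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel Journal of Mathematics}, 52, 1985.

\bibitem[Chatterjee(2019)]{Cha19} S.~Chatterjee. A general method for lower bounds on fluctuations of random variables. \emph{Annals of Probability}, 47, 2019.

\bibitem[Chen et al.(2021)]{CSZZ21} W.~Chen, X.~Sun, J.~Zhang and Z.~Zhang. Network inference and influence maximization from samples. \emph{ICML}, 2021. arXiv:2106.03403.

\bibitem[Daneshmand et al.(2014)]{Dan14} H.~Daneshmand, M.~Gomez-Rodriguez, L.~Song and B.~Sch\"olkopf. Estimating diffusion network structures: recovery conditions, sample complexity and soft-thresholding algorithm. \emph{ICML}, 2014.

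\bibitem[Du et al.(2013)]{Du13} N.~Du, L.~Song, M.~Gomez-Rodriguez and H.~Zha. Scalable influence estimation in continuous-time diffusion networks. \emph{NIPS}, 2013.

\bibitem[Eckles et al.(2019)]{EEMR19} D.~Eckles, H.~Esfandiari, E.~Mossel and M.~A.~Rahimian. Seeding with costly network information. arXiv:1905.04325, 2019.

\bibitem[Gomez-Rodriguez et al.(2011)]{GBS11} M.~Gomez-Rodriguez, D.~Balduzzi and B.~Sch\"olkopf. Uncovering the temporal dynamics of diffusion networks. \emph{ICML}, 2011.

\bibitem[Gomez-Rodriguez and Sch\"olkopf(2012)]{GS12} M.~Gomez-Rodriguez and B.~Sch\"olkopf. Influence maximization in continuous time diffusion networks. \emph{ICML}, 2012. arXiv:1205.1682.

\bibitem[Guo et al.(2020)]{Guo20} Q.~Guo, S.~Wang, Z.~Wei and M.~Chen. Influence maximization revisited: efficient reverse reachable set generation with bound tightened. \emph{SIGMOD}, 2020.

\bibitem[He et al.(2016)]{He16} X.~He, K.~Xu, D.~Kempe and Y.~Liu. Learning influence functions from incomplete observations. \emph{NIPS}, 2016.

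\bibitem[Kempe et al.(2003)]{KKT03} D.~Kempe, J.~Kleinberg and \'E.~Tardos. Maximizing the spread of influence through a social network. \emph{KDD}, 2003.

\bibitem[Kulkarni(1986)]{Kul86} V.~G.~Kulkarni. Shortest paths in networks with exponentially distributed arc lengths. \emph{Networks}, 16, 1986.

\bibitem[Mercier et al.(2022)]{MSM22} A.~Mercier, S.~Scarpino and C.~Moore. Effective resistance for pandemics: mobility network sparsification for high-fidelity epidemic simulation. arXiv:2111.02449, 2022.

\bibitem[Narasimhan et al.(2015)]{NPS15} H.~Narasimhan, D.~Parkes and Y.~Singer. Learnability of influence in networks. \emph{NIPS}, 2015.

\bibitem[Nemhauser et al.(1978)]{NWF78} G.~Nemhauser, L.~Wolsey and M.~Fisher. An analysis of approximations for maximizing submodular set functions, I. \emph{Mathematical Programming}, 14, 1978.

\bibitem[Pemantle and Peres(1994)]{PP94} R.~Pemantle and Y.~Peres. Planar first-passage percolation times are not tight. In \emph{Probability and Phase Transition}, 1994.

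\bibitem[Seddighin(2026)]{Sed26} S.~Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

\bibitem[van de Geer(1995)]{vdG95} S.~van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Annals of Statistics}, 23, 1995.

\bibitem[Zhang(2026)]{Zha26} Z.~Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

\end{thebibliography}
\end{document}
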